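# Preconditioning at the Optimal Rank Scaling in Overparameterized Low-Rank Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Shen, Chi and Ma proved that ScaledGD(λ), started from a small random point, recovers an $n\times n$ positive semidefinite matrix of unknown rank $r_\star$ from $nr_\star^2\,\mathrm{poly}(\kappa)$ Gaussian measurements. We show that the same algorithm needs only $(nr_\star+r_\star^3)\,\mathrm{poly}(\kappa)$ measurements and $O(\log(\kappa n/\varepsilon))$ iterations. The sample size has no logarithmic factors and is optimal in $n$ and $r_\star$ when $r_\star\le\sqrt n$. If the learning rate and the damping are warmed up by a common scalar, $O(nr_\star\kappa^4)$ measurements suffice at every rank, and fewer when the spectrum decays. This matches or improves the best bound known for ScaledGD with the true rank and a spectral initialization. For the warmed-up method we also determine, up to a constant, the restricted isometry constant required for convergence in logarithmic time. Under noise, both methods attain the minimax error with no factor of $\kappa$.

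## 1 Introduction

A positive semidefinite (PSD) matrix $M_\star\in\mathbb R^{n\times n}$ of rank $r_\star$ has about $nr_\star$ degrees of freedom, and convex relaxation recovers it from $O(nr_\star)$ Gaussian measurements $y=\mathcal A(M_\star)$ [3]. A cheaper approach minimizes
$$f(X)=\tfrac14\|\mathcal A(XX^\top)-y\|_2^2,\qquad X\in\mathbb R^{n\times r},$$
where the width $r\ge r_\star$ is chosen generously because $r_\star$ is unknown. Xu, Shen, Chi and Ma [15] introduced ScaledGD(λ), a gradient method with a damped preconditioner. They proved that it converges globally at every width, in a number of steps polylogarithmic in the condition number $\kappa$ of the true factor. Their theory leaves three gaps.

- **Rank.** The sample size is quadratic in $r_\star$. The later linear bounds [2, 7, 10, 14] assume $r=r_\star$ and a spectral initialization.
- **Conditioning.** The restricted isometry constant must be of order $r_\star^{-1/2}\kappa^{-C}$ for a large unspecified $C$, and no lower bound accompanies this requirement.
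- **Noise.** The statistical error exceeds the minimax rate by a factor $\kappa^4$.

These gaps lead to the following question.

> *Can a randomly initialized preconditioned method, run without knowing the rank, be as sample efficient as its spectrally initialized counterpart?*

| width | reference | algorithm | init. | samples | iterations |
|---|---|---|---|---|---|
| $r=r_\star$ | [10] | GD | spectral | $nr_\star\kappa^4$ | $\kappa^4\log(r_\star/\varepsilon)$ |
| $r=r_\star$ | [7] | ScaledGD | spectral | $nr_\star\kappa^4$ | $\log(r_\star/\varepsilon)$ |
| $r>r_\star$ | [9] | GD | random | $nr_\star^2\kappa^8$ | $\kappa^8+\kappa^6\log(\kappa n/\varepsilon)$ |
| $r\ge r_\star$ | [15] | ScaledGD(λ) | random | $nr_\star^2\,\mathrm{poly}(\kappa)$ | $\log\kappa\log(\kappa n)+\log(1/\varepsilon)$ |
| $r\ge r_\star$ | **Theorem 1** | ScaledGD(λ) | random | $(nr_\star+r_\star^3)\,\mathrm{poly}(\kappa)$ | $\log(\kappa n/\varepsilon)$ |
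| $r\ge r_\star$ | **Theorem 2** | with warm-up | random | $n(r_\star\kappa^2+r_{\rm s}\kappa^4)$ | $\log(\kappa n/\varepsilon)$ |

*Table 1. Guarantees under the Gaussian design. The condition number of $M_\star$ is $\kappa^2$, and $r_{\rm s}=\|M_\star\|_F^2/\|M_\star\|^2\le r_\star$ is its stable rank.*

### 1.1 Our contributions: a preview

**Theorem (informal).** *At any width $r\ge r_\star$, suitably tuned ScaledGD(λ) reaches relative accuracy $\varepsilon$ from a small random start in $O(\log(\kappa n/\varepsilon))$ iterations, given $(nr_\star+r_\star^3)\,\mathrm{poly}(\kappa)$ Gaussian measurements. With a scalar warm-up, $O(n(r_\star\kappa^2+r_{\rm s}\kappa^4))$ measurements suffice. Under sufficiently small $\mathcal N(0,\varsigma^2)$ noise, both methods reach the error $O(\varsigma\sqrt{nr_\star})$.*

We also show that a restricted isometry constant of order $\kappa^{-2}r_{\rm s}^{-1/2}$ is necessary for these convergence guarantees, and that it is sufficient with warm-up. In particular, the linear dependence on the rank cannot be deduced from restricted isometry alone.

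### 1.2 Related work

**Overparameterization.** Global convergence of gradient descent (GD) from a small initialization was proved in [8, 9], and noisy measurements were treated in [4]. ScaledGD is due to Tong, Ma and Chi [11]. Zhang, Fattahi and Zhang [16] added an adaptive damping term and proved local convergence, with a sample size that grows with $r$. From [9, 15] we take the comparison of early iterates with the power method and the splitting into signal, misalignment and surplus. Our weighted measures of signal and misalignment are those of [15].

**Sample size linear in the rank.** Stöger and Zhu [10] removed the quadratic dependence for spectrally initialized GD, using one virtual sequence for each point of a net of the sphere. Their method was extended to Riemannian GD [2], ScaledGD [7] and Riemannian Gauss–Newton [14]. Li and Huang [7], who also cover rectangular matrices, list random initialization and overparameterization as open problems. We use the virtual operators of [10]. The new ingredients are a decoupling bound that holds uniformly over all histories of the signal block, and a rescaling identity for the warm-up. With known rank, an initialization by projected gradient steps on full matrices needs only $O(nr_\star)$ samples [12]. The methods studied here take no such steps.

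**Warm-up.** Increasing the learning rate gradually is common in deep learning [5]. In our setting it makes the rescaled iterates compute a soft-thresholded spectral estimate, of the kind studied in [6].

## 2 Problem formulation

### 2.1 Model and assumptions

Let $M_\star\succeq0$ have rank $r_\star<n$ and smallest nonzero eigenvalue $\sigma$. As in [15], put $\kappa^2=\|M_\star\|/\sigma$. We observe
$$y=\mathcal A(M_\star)+\xi,\qquad \mathcal A(Z)=(\langle A_i,Z\rangle)_{i\le m},$$
where the $A_i$ are symmetric and $\xi$ is a fixed vector. Noise independent of $\mathcal A$ is covered by conditioning.

The restricted isometry (RIP) constant $\delta_j$ is the least $\delta$ such that $\big|\|\mathcal A(Z)\|_2^2-\|Z\|_F^2\big|\le\delta\|Z\|_F^2$ for all symmetric $Z$ of rank at most $j$.

In the *Gaussian design*, the entries of the $A_i$ are independent up to symmetry, with law $\mathcal N(0,1/m)$ on the diagonal and $\mathcal N(0,1/(2m))$ off it. For $\delta\le1$ and $m\ge Cnj/\delta^2$, this design has $\delta_j\le\delta$ with probability at least $1-e^{-n}$ [10].

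Throughout, $c$ and $C$ denote sufficiently small and sufficiently large universal constants, and $M+\lambda$ means $M+\lambda I$.

### 2.2 ScaledGD(λ) with an optional warm-up

Let $G\in\mathbb R^{n\times r}$ have i.i.d. $\mathcal N(0,1/n)$ entries, independent of $\mathcal A$. Given $s_0\in(0,1]$, set $X_0=\alpha\sqrt{s_0}\,G$ and
$$X_{t+1}=X_t-\eta s_t\nabla f(X_t)\,(X_t^\top X_t+\lambda s_t)^{-1},\qquad s_{t+1}=s_t\big(1+\eta(1-s_t)\big)^2.\tag{1}$$
If $s_0=1$, then $s_t\equiv1$ and (1) is exactly the algorithm of [15]. If $s_0<1$, the learning rate and the damping rise to $\eta$ and $\lambda$ along a schedule fixed in advance.

## 3 Main results

**Assumption 1.** The parameters satisfy $r_\star\le r\le n$, $0<\eta\le c_0$ and $0<\lambda\le c_0\sigma$, where $c_0\le1/200$ is a sufficiently small universal constant.

Write $K=\|M_\star\|/\lambda$ and $\bar\alpha=\alpha/\|M_\star\|^{1/2}$. Each recovery theorem has an RIP case (a) and a Gaussian case (b). The noise level is $\nu=\|\mathcal A^*(\xi)\|$ in case (a), and $\nu=\|\xi\|_2\sqrt{n/m}$ in case (b).

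### 3.1 The constant parameter setting

**Theorem 1.** *Let Assumption 1 hold and let $s_0=1$. Suppose that $\nu\le K^{-13}\|M_\star\|$ and*
$$\bar\alpha\le(Kn)^{-400\ell},\qquad \ell=\frac{\log(1+\eta K)}{\log(1+\eta\sigma/\lambda)}.$$
*Suppose also that either*

*(a) $\delta_{r_\star+1}\le K^{-15}/\sqrt{2r_\star}$, or*

*(b) the design is Gaussian and $m\ge CK^{36}\,r_\star(n+r_\star^2/\eta)$.*

*Put $T=\lceil8\eta^{-1}\log(1/\bar\alpha)\rceil$. With probability at least $1-Cn^{-10}$,*
$$\|X_tX_t^\top-M_\star\|_F\le\bar\alpha\|M_\star\|+C\sqrt{r_\star}\,\nu\qquad\text{for all }T\le t\le2T.\tag{2}$$
*If $r=r_\star$, the bound holds for all $t\ge T$, with $\bar\alpha$ replaced by $(1-\eta/2)^{t-T}\bar\alpha$.*

**Comparison with [15].** That paper takes $\kappa^{-4}\sigma\lesssim\lambda\lesssim\sigma$. In this range $K\lesssim\kappa^6$ and $\ell\lesssim\min\{\kappa^2,\eta^{-1}\log(2\kappa)\}$, so case (a) recovers its main theorem.

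**Sample complexity.** For constant $\eta$, case (b) replaces $nr_\star^2$ by $nr_\star+r_\star^3$. The bound does not depend on $r$, $\alpha$ or the target accuracy. We have not optimized the powers of $K$.

**Iteration complexity.** Take $\eta=c_0$ and $\lambda=c_0\eta\sigma/\kappa$, so that $\ell\le3$. A polynomially small initialization is then allowed, and $T=O(\log(\kappa n/\varepsilon))$.

### 3.2 The warm-up setting

**Theorem 2.** *Let Assumption 1 hold. Suppose that $\nu\le c\lambda$, $\bar\alpha\le(\eta/(Kn))^C$ and $\bar\alpha^{40}\le s_0\le\bar\alpha^{20}$. Suppose also that either*

*(a) $\delta_{r_\star+1}\le c\lambda/\|M_\star\|_F$, or*

*(b) the design is Gaussian and $m\ge Cn\big(r_\star K+\|M_\star\|_F^2/\lambda^2\big)$.*

*Then (2) holds with $T=\lceil51\eta^{-1}\log(1/\bar\alpha)\rceil$, with probability at least $1-Cn^{-10}-CTe^{-2n}$.*

**Sample complexity.** The choice $\eta=c_0$, $\lambda=c_0\sigma$ gives the last row of Table 1. For PSD matrices, this is never worse in order than the bound $nr_\star\kappa^4$ of [2, 7, 10, 14], although those results use the true rank. It is smaller by a factor of order $\min\{\kappa^2,r_\star/r_{\rm s}\}$.

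**Minimax optimality.** If $\xi\sim\mathcal N(0,\varsigma^2I)$, then $\nu\le2\varsigma\sqrt n$ in case (b) with high probability. The noise term in (2) is then $O(\varsigma\sqrt{nr_\star})$, the minimax rate of [3]. The bounds in [15] and [10] carry additional factors $\kappa^4$ and $\kappa^2$, respectively.

### 3.3 A matching barrier under RIP

**Theorem 3.** *Let $M_\star$ be any PSD matrix of rank at least two, let Assumption 1 hold, and let $\xi=0$. Suppose that*
$$\delta^\circ:=\frac{\sigma+\lambda/\eta}{(\|M_\star\|_F^2-\sigma^2)^{1/2}}<1.$$
*There is an operator $\mathcal A$ with $\delta_n\le\delta^\circ$ and the following property. For every $s_0\in(0,1]$, every $G$ and every integer $j\ge1$ with $\bar\alpha\|G\|\le K^{-2j-1}$,*
$$\|X_tX_t^\top-M_\star\|\ge\sigma/2\qquad\text{for all }t\le j^2.$$

As $\alpha\to0$, this delay grows like $\log^2(1/\bar\alpha)$, so (2) fails. For constant $\eta$ we have $\delta^\circ\asymp\sigma/\|M_\star\|_F$. Hence Theorem 2(a) with $\lambda\asymp\sigma$ is sharp up to a constant for every such $M_\star$.

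The spectrum $(1,\dots,1,\kappa^{-2})$ gives $\delta^\circ\asymp\kappa^{-2}r_\star^{-1/2}$. Thus neither $r_\star^{-1/2}$ nor the polynomial dependence on $\kappa$ can be dropped from the RIP assumption of [15].

## 4 Analysis

Write $k=r_\star$. By scaling and rotating, assume that $\|M_\star\|=1$ and $M_\star=\mathrm{diag}(\Sigma,0)$, where $\Sigma$ is a diagonal $k\times k$ matrix. Then $K=1/\lambda$ and $\bar\alpha=\alpha$. Put $L=\log(1/\alpha)$. We use $\eta\le1/100$ and $100\lambda\le\sigma\le1$ freely. The lemmas are proved in the appendices.

### 4.1 Preliminaries: the deviation and the signal map

Define
$$\mathcal D=\mathcal A^*\mathcal A-\mathcal I,\qquad \Xi=\mathcal A^*(\xi),\qquad\Delta(M)=\mathcal D(M_\star-M)+\Xi.$$
In particular $\mathcal A^*(y)=M_\star+\Delta(0)$. Let $M_t=X_tX_t^\top$. When $s_0=1$, the iteration is $X_{t+1}=F(M_t,\Delta(M_t))X_t$, where
$$F(M,\Delta)=I+\eta(M_\star-M+\Delta)(M+\lambda)^{-1}=(1-\eta)I+\eta(M_\star+\lambda+\Delta)(M+\lambda)^{-1}.$$
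Since $\|(XX^\top+\lambda)^{-1}X\|\le1/(2\sqrt\lambda)$,
$$\|X\|^2\le1/\lambda\ \text{ and }\ \|M_\star+\lambda+\Delta\|\le2\quad\Longrightarrow\quad\|F(XX^\top,\Delta)X\|^2\le1/\lambda.\tag{3}$$

Let $\|Z\|_{(k)}$ be the Euclidean norm of the $k$ largest singular values of $Z$. Then $\|ZV\|_F\le\|Z\|_{(k)}\|V\|$ whenever $\operatorname{rank}V\le k$. We use RIP through the property
$$\|\mathcal DZ\|_{(k)}\le\delta\|Z\|_F\qquad\text{for symmetric }Z\text{ of rank at most }2k.\tag{R}$$
Summing over eigenvectors, (R) also gives $\|\mathcal DZ\|_{(k)}\le\delta\operatorname{tr}Z$ for every $Z\succeq0$.

**Virtual operators.** This construction is from [10]. Fix a $1/4$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le9^n$. Every symmetric $Z$ satisfies $\|Z\|\le2\max_{w\in\mathcal N}|w^\top Zw|$ [13]. For $w\in\mathcal N$, let $\mathcal P_wZ=Z-(w^\top Zw)ww^\top$ and
$$z_w=\mathcal A(ww^\top),\qquad\mathcal A_w=\mathcal A\mathcal P_w,\qquad\mathcal D_w=\mathcal A_w^*\mathcal A_w-\mathcal P_w=\mathcal P_w\mathcal D\mathcal P_w,$$
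$$\Delta^w(M)=\mathcal D_w(M_\star-M)+\mathcal A_w^*(\xi),\qquad\zeta_w(M)=\langle z_w,\mathcal A_w(M_\star-M)+\xi\rangle.$$
In the Gaussian design, $z_w\sim\mathcal N(0,I/m)$ is independent of $\mathcal A_w$. The identity $\mathcal D-\mathcal D_w=(\mathcal I-\mathcal P_w)\mathcal D\mathcal P_w+\mathcal D(\mathcal I-\mathcal P_w)$ gives
$$\Delta(M)-\Delta^w(M)=\zeta_w(M)\,ww^\top+\big(w^\top(M_\star-M)w\big)\,\mathcal D(ww^\top).\tag{4}$$
Moreover $w^\top\Delta^w(\cdot)w=0$. So for any $\beta>0$ and any symmetric matrices $M$ and $M^w$,
$$\max_{w}\|\Delta(M)-\Delta^w(M^w)\|\le\beta/2\quad\Longrightarrow\quad\|\Delta(M)\|\le\beta\ \text{ and }\ \max_w\|\Delta^w(M^w)\|\le2\beta.\tag{5}$$

**Lemma 1.**

*(i) For symmetric $Z$ of rank at most $2k$, $\|\mathcal DZ\|\le\sqrt2\,\delta_{k+1}\|Z\|_F$. Hence (R) holds with $\delta=\sqrt{2k}\,\delta_{k+1}$.*

*(ii) The operator $\mathcal D$ and every $\mathcal D_w$ satisfy (R) with $\delta=\delta_{4k}$. Also $\|\mathcal D(ww^\top)\|\le\delta_2$.*

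*(iii) Let the columns of $\widehat U$ be the top $k$ eigenvectors of $\mathcal A^*(y)$. The event $\mathcal E=\{\|G\|_F\le n^6,\ \sigma_k(\widehat U^\top G)\ge n^{-12}\}$ has probability at least $1-2n^{-10}$.*

*(iv) In the Gaussian design, $\|\Xi\|\le6\|\xi\|_2\sqrt{n/m}$ with probability at least $1-2e^{-2n}$.*

The next lemma describes the $k\times k$ signal block when there is no deviation. For $P\succ0$, put $B=\Sigma+\lambda$ and
$$F_0=(1-\eta)I+\eta B(P+\lambda)^{-1},\qquad P^\sharp=F_0PF_0^\top,$$
$$\mu(P)=\min\{\tfrac18,\lambda_{\min}(B^{-1/2}PB^{-1/2})\},\qquad e(P)=\|\Sigma^{-1/2}P\Sigma^{-1/2}-I\|.$$

**Lemma 2.** *For any $\Sigma\succeq100\lambda I$ and $\eta\le1/100$, we have $P^\sharp\succeq(1+11\eta)\mu(P)B$. If $\mu(P)=1/8$, then $e(P^\sharp)\le(1-\eta)e(P)$.*

### 4.2 Proof roadmap

Convergence follows once $\|\Delta(M_t)\|$ stays well below $\lambda$. RIP loses a factor $\sqrt k$ in this bound. Virtual sequences avoid the loss, but they must remain close to the true iterates, which is hard to ensure while the signal grows and overshoots.

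- **Constant parameters.** Only the misalignment receives a virtual copy, and it contracts throughout. The signal block enters its recursion through $k\times k$ control matrices. We bound $\zeta_w$ uniformly over all control sequences. Old controls are forgotten geometrically, so the cost is $k^3$ samples up to powers of $K$ and $1/\eta$, however long the run.
- **Warm-up.** The matrices $X_t/\sqrt{s_t}$ follow ScaledGD(λ) with their feedback into $\Delta$ multiplied by $s_t$. They complete their growth while $s_t$ is negligible. From then on the whole iteration contracts.

### 4.3 Constant parameters: alignment, growth and decoupling

In this subsection $\beta=\lambda^{12}$. For $Y\in\mathbb R^{(n-k)\times k}$, put
$$J(Y)=\begin{bmatrix}I\\Y\end{bmatrix},\qquad J_\perp(Y)=[-Y,\ I],\qquad\mathsf M(Y,P)=J(Y)PJ(Y)^\top,\qquad|Y|=\|Y\Sigma^{1/2}\|_F.$$
A PSD matrix with leading block $P\succ0$ can be written uniquely as
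$$M=\mathsf M(Y,P)+\mathrm{diag}(0,\Omega),\qquad\Omega\succeq0.$$
We call $P$ the signal, $Y$ the misalignment and $\omega=\operatorname{tr}\Omega$ the surplus. For every $Y'$,
$$J_\perp(Y')MJ_\perp(Y')^\top=(Y-Y')P(Y-Y')^\top+\Omega.\tag{6}$$
Define
$$\Psi(Y,\Delta)=J_\perp(Y)\Delta J(Y),\qquad\mathcal S(Y,\Delta,Q)=Y+\eta\big(\Psi(Y,\Delta)-Y\Sigma\big)Q,$$
$$\mathcal B=\{Y:\|Y\Sigma^{1/2}\|\le5\lambda^9\},\qquad\mathcal Q=\{Q:\|Q\|\le2/\lambda,\ \|I-\eta\Sigma^{1/2}Q\Sigma^{1/2}\|\le1-2\eta\lambda^2\}.$$
We have $\|Y\|\le\lambda^8$ on $\mathcal B$, and always $|Y|\le\|Y\|_F\le|Y|/(100\lambda)$. For $Y,Y'\in\mathcal B$ and $0\preceq P,P'\preceq I/\lambda$, it follows that
$$\begin{gathered}\|\mathsf M(Y,P)-\mathsf M(Y',P')\|_F\le2\|P-P'\|_F+\lambda^{-2}|Y-Y'|,\\ \|M_\star-\mathsf M(Y,P)\|\le3/\lambda,\qquad\|M_\star-\mathsf M(Y,P)\|_F\le3\sqrt k/\lambda.\end{gathered}\tag{7}$$

**Lemma 3 (contraction of the misalignment).** *Let $Y,Y'\in\mathcal B$ and $Q,Q'\in\mathcal Q$. Let $\Delta,\Delta'$ be symmetric with norms at most $2\beta$.*

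*(i) $\|\mathcal S(Y,\Delta,Q)\Sigma^{1/2}\|\le5\lambda^9-2\eta\lambda^{11}$.*

*(ii) $|\mathcal S(Y,\Delta,Q)-\mathcal S(Y',\Delta',Q')|\le(1-\frac32\eta\lambda^2)|Y-Y'|+4\eta\lambda^{-1}\|\Delta-\Delta'\|_{(k)}+\eta\|Q-Q'\|_F$.*

*(iii) If $0\preceq P\preceq I/\lambda$, every matrix within spectral distance $2\lambda^3$ of $Q_0=((1-\eta)P+\lambda+\eta\Sigma)^{-1}$ lies in $\mathcal Q$.*

*(iv) The equation $Y\Sigma=\Psi(Y,\Delta)$ has a unique solution $\widehat Y(\Delta)$ in $\mathcal B$. It satisfies $\|\widehat Y(\Delta)\Sigma^{1/2}\|\le\lambda^{11}$ and $|\widehat Y(\Delta)-\widehat Y(\Delta')|\le3\lambda^{-3}\|\Delta-\Delta'\|_{(k)}$.*

Call $M$ *regular* if $P\succ0$, $\|M\|\le1/\lambda$, $Y\in\mathcal B$ and $\omega\le\lambda^{15}\mu(P)$.

**Lemma 4 (initial alignment).** *Let $s_0=1$ and let $\alpha$ be as in Theorem 1. Suppose that $\mathcal E$ holds, that (R) holds with $\delta\le1$, and that $\|\Delta(0)\|\le\beta$. Then for some $t_1\le L/(400\eta)$, the matrix $M_{t_1}$ is regular and*
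$$\|Y_{t_1}-\widehat Y(\Delta(0))\|_F\le\lambda^{17},\qquad\mu(P_{t_1})\ge\alpha^3,\qquad\omega_{t_1}\le\alpha^{3/2}.$$

**Lemma 5 (growth and local convergence).** *Let $M$ be regular. Suppose that $\Delta=\Delta(M)$ has norm at most $\beta$ and that (R) holds with $\delta\le1/100$. Put $F=F(M,\Delta)$ and $M_+=FMF^\top$. Then:*

*(i) $\|M_+\|\le1/\lambda$, $\mu(P_+)\ge\min\{\frac18,(1+2\eta)\mu(P)\}$ and $\omega_+\le(1+\eta\lambda^4)\omega$.*

*(ii) $Y_+\in\mathcal B$, and $\|Y_+-\mathcal S(Y,\Delta,Q)\|_F\le\eta\beta$ for some $Q\in\mathcal Q$.*

*(iii) If $\mu(P)=1/8$, then $e(P_+)\le(1-\eta)e(P)+\eta\lambda^2$.*

*(iv) If $e(P)\le2\lambda^2$, then $\|M_+-M_\star\|_F\le(1-\eta/2)\|M-M_\star\|_F+4\eta\omega+3\eta\sqrt k\|\Xi\|$.*

Fix $w\in\mathcal N$ and suppose that $\|\Delta^w(0)\|\le2\beta$. A *run* of length $j$ chooses controls $0\preceq P_i\preceq I/\lambda$ and $Q_i\in\mathcal Q$ for $i<j$, and sets
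$$Y^w_0=\widehat Y(\Delta^w(0)),\qquad Y^w_{i+1}=\mathcal S\big(Y^w_i,\ \Delta^w(\mathsf M(Y^w_i,P_i)),\ Q_i\big).$$
The run is *admissible* if $\|\Delta^w(\mathsf M(Y_i^w,P_i))\|\le2\beta$ for all $i<j$. Admissible runs stay in $\mathcal B$ by Lemma 3(i).

Let $\mathcal M_w$ consist of all $\mathsf M(Y^w_j,P)$, where $0\preceq P\preceq I/\lambda$ and $Y_j^w$ ends an admissible run of any length. If $\|\Delta^w(0)\|>2\beta$, put $\mathcal M_w=\{0\}$. In either case $\mathcal M_w$ contains $0$ and is determined by $\mathcal A_w$.

**Lemma 6 (uniform decoupling).** *In the setting of Theorem 1(b), with probability at least $1-Ce^{-n}$, we have $\delta_{4k}\le\lambda^{15}$ and $|\zeta_w(M)|\le\beta/4$ for all $w\in\mathcal N$ and $M\in\mathcal M_w$.*

### 4.4 Warm-up: rescaling and local contraction

In this subsection $\beta=c_0\lambda$. The map $s\mapsto s(1+\eta(1-s))^2$ is increasing on $[0,1]$ and fixes $1$, so $s_t\le1$. Since $s_{t+1}\ge s_t+2\eta s_t(1-s_t)$, the ratio $s_t/(1-s_t)$ grows by a factor of at least $1+2\eta$ per step. Therefore
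$$s_t\le s_0e^{2\eta t},\qquad1-s_t\le e^{-\eta t}/s_0.\tag{8}$$
Put
$$Z_t=\frac{X_t}{\sqrt{s_t}},\quad N_t=Z_tZ_t^\top,\quad\eta_t=\frac{\eta}{1+\eta(1-s_t)}\in[0.99\eta,\eta],\quad\widetilde\Delta_t=\Delta(s_tN_t)-(1-s_t)\lambda I.$$
Let $F_t$ denote $F$ with $\eta_t$ in place of $\eta$. Iteration (1) reads
$$X_{t+1}=X_t+\eta\big(M_\star-s_tN_t+\Delta(s_tN_t)\big)(N_t+\lambda)^{-1}X_t.$$
The first bracket equals $(1-s_t)(N_t+\lambda)+(M_\star-N_t+\widetilde\Delta_t)$. Dividing by $\sqrt{s_{t+1}}$ gives the rescaling identity
$$Z_{t+1}=F_t(N_t,\widetilde\Delta_t)Z_t.\tag{9}$$

Write $N_t=\bar N_t+N_t^\circ$, where $\bar N_t$ keeps the top $k$ eigenvalues, and now let $\omega_t=\operatorname{tr}N_t^\circ$. Let $(\cdot)_+$ denote projection onto the PSD cone.

**Lemma 7 (the warm-up computes a spectral estimate).** *Let $\alpha$ and $s_0$ be as in Theorem 2. Suppose that $\mathcal E$ holds, that (R) holds with $\delta\le1$, and that $\|\Delta(0)\|\le\beta$. Then at $t_1=\lceil5L/\eta\rceil$,*
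$$\|N_{t_1}-(\mathcal A^*(y)-\lambda)_+\|_F\le\sqrt\alpha,\qquad\omega_{t_1}\le\alpha^{7/4}.$$

Define
$$\mathcal T_t(N,\Delta)=F_t(N,\Delta)NF_t(N,\Delta)^\top,\qquad \mathcal U=\{N\succeq0:\operatorname{rank}N\le k,\ \|N-M_\star\|\le20\lambda\}.$$

**Lemma 8 (local contraction).**

*(i) Let $N,N'\in\mathcal U$, and let $\Delta,\Delta'$ be symmetric with norms at most $2\lambda$. Then $\|\mathcal T_t(N,\Delta)-M_\star\|\le(20-4\eta_t)\lambda$, and*
$$\|\mathcal T_t(N,\Delta)-\mathcal T_t(N',\Delta')\|_F\le(1-\eta_t/2)\|N-N'\|_F+3\eta_t\|\Delta-\Delta'\|_{(k)}.$$

*(ii) Suppose that $\bar N_t\in\mathcal U$, $\omega_t\le\eta_t\lambda$ and $\|\Delta(s_tN_t)\|\le\beta$. Then $\bar N_{t+1}\in\mathcal U$, $\omega_{t+1}\le(1+1300c_0\eta)\omega_t$, and*
$$\|\bar N_{t+1}-\mathcal T_t(\bar N_t,\widetilde\Delta_t-N_t^\circ)\|_F\le4\omega_t.$$

### 4.5 Proofs of the main theorems

We work on $\mathcal E$. In the Gaussian cases we also assume the event in Lemma 1(iv), so that $\|\Xi\|\le6\nu$ in all cases. Theorem 3 is proved in Appendix D.

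**Proof of Theorem 1.** In case (b), assume also the event of Lemma 6. In both cases (R) holds with $\delta=\lambda^{15}$. We show by induction on $t\in[t_1,2T]$ that $M_t$ is regular and $\|\Delta(M_t)\|\le\beta=\lambda^{12}$.

*Step 1: the deviation in case (a).* If $M=0$ or $M$ is regular, Lemma 1(i) and (7) give $\|\Delta(M)\|\le3\delta/\lambda+\delta+\nu\le\beta$.

*Step 2: the deviation in case (b).* By (4), $\|\Delta(0)-\Delta^w(0)\|_{(k)}\le\beta/4+\delta\le\beta/2$. By (5), $\|\Delta(0)\|\le\beta$ and $\|\Delta^w(0)\|\le2\beta$. Hence Lemma 4 applies.

For each $w$, start a run at time $t_1$. As its controls, use the true signals $P_t$ and the matrices $Q_t$ supplied by Lemma 5(ii). These controls depend on $z_w$, which is harmless because Lemma 6 is uniform.

Denote the state of this run at time $t$ by $Y_t^w$. We add to the induction hypothesis that the run is admissible up to time $t$ and that $|Y_t-Y_t^w|\le1$. At time $t_1$ this follows from Lemmas 3(iv) and 4.

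Suppose this holds at time $t$ and $M_t$ is regular. Then $M^w_t=\mathsf M(Y_t^w,P_t)$ belongs to $\mathcal M_w$. By (R), (4) and (7),
$$\|\Delta(M_t)-\Delta^w(M_t^w)\|_{(k)}\le\delta(\omega_t+\lambda^{-2})+\beta/4+3\delta/\lambda\le\beta/2.$$
By (5), $\|\Delta(M_t)\|\le\beta$, and every run is admissible for one more step. Lemmas 3(ii) and 5(ii) then give
$$|Y_{t+1}-Y_{t+1}^w|\le1-\tfrac32\eta\lambda^2+2\eta\beta/\lambda+\eta\beta\le1.$$

*Step 3: regularity persists.* By Lemma 5(i) and (ii), only the condition on $\omega$ needs checking. Up to time $2T$,
$$\omega_{t+1}\le\alpha^{3/2}e^{2\eta\lambda^4T}\le\alpha^{5/4}.$$
If $\mu(P_{t+1})=1/8$, this is at most $\lambda^{15}\mu(P_{t+1})$. Otherwise $\mu$ has grown by a factor of at least $1+2\eta$, so $\omega/\mu$ has not increased. This closes the induction.

*Step 4: counting iterations.* By Lemma 5(i), $\mu(P_t)$ reaches $1/8$ within $\lceil3L/\eta\rceil$ steps after $t_1$, and it stays there. At that point $e(P_t)\le\lambda^{-2}$. By Lemma 5(iii), $e(P_t)\le2\lambda^2$ after another $\lceil4\eta^{-1}\log(1/\lambda)\rceil$ steps, and this bound persists. Thus Lemma 5(iv) applies from some time $t_2\le4L/\eta$ on, and
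$$\|M_t-M_\star\|_F\le\sqrt n\,(1-\eta/2)^{t-t_2}+8\max_{t_2\le i\le t}\omega_i+6\sqrt k\|\Xi\|.$$
For $T\le t\le2T$, the first two terms sum to at most $\sqrt n\alpha^2+8\alpha^{5/4}\le\alpha$. This proves (2).

If $r=k$, then $\omega_t\equiv0$, so the induction and the last display hold for all later times. ∎

**Proof of Theorem 2.** Here $\beta=c_0\lambda$. Since $\|M_\star\|_F\ge\sigma\sqrt k$, every $N\in\mathcal U$ and $s\in[0,1]$ satisfy
$$\|M_\star-sN\|_F\le2\|M_\star\|_F,\qquad\|M_\star-sN\|\le2.\tag{10}$$
Also, if $\|\Delta\|\le2\beta$, then $(M_\star+\Delta-\lambda)_+$ has rank $k$ and lies within $\lambda+2\beta$ of $M_\star$.

We show by induction on $t\in[t_1,2T]$ that
$$\bar N_t\in\mathcal U,\qquad\omega_t\le\alpha^{3/2},\qquad\|\Delta(s_tN_t)\|\le\beta.\tag{11}$$
Once $\|\Delta(0)\|\le\beta$ is known, Lemma 7 gives the first two claims at $t_1$. Lemma 8(ii) propagates them, because $e^{2600c_0\eta T}\le\alpha^{-1/4}$ for small $c_0$. It remains to bound the deviation.

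*Step 1: case (a).* Lemma 1(i) gives (R) with $\delta\le1/12$. Together with (10), it gives $\|\Delta(s_tN_t)\|\le3c\lambda+\omega_t+\nu\le\beta$. The same bound holds for $\Delta(0)$.

*Step 2: case (b).* With probability at least $1-2e^{-n}$, the sample size ensures that $\delta:=\delta_{4k}\le c_0\sqrt\lambda/100$ and $\delta_2\le\beta/100$. Define
$$N^w_{t_1}=(M_\star+\Delta^w(0)-\lambda)_+,\qquad N^w_{t+1}=\mathcal T_t\big(N_t^w,\ \Delta^w(s_tN_t^w)-(1-s_t)\lambda I\big).$$
This sequence is independent of $z_w$. By the Gaussian tail bound and a union bound, with probability at least $1-CTe^{-2n}$,
$$|\zeta_w(M)|\le3\sqrt{n/m}\,\|\mathcal A_w(M_\star-M)+\xi\|_2$$
for all $w$ and all $M\in\{0\}\cup\{s_tN_t^w:t_1\le t\le2T\}$. If $M=0$ or $N_t^w\in\mathcal U$, then (10) bounds the right side by $12\sqrt{n/m}\|M_\star\|_F+3\nu\le\beta/4$.

We add to the induction the claims $N_t^w\in\mathcal U$ and $\|\bar N_t-N_t^w\|_F\le\sqrt\lambda$. Given these, (4) shows that $\Gamma=\Delta(s_tN_t)-\Delta^w(s_tN_t^w)$ satisfies
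$$\|\Gamma\|\le\delta(\sqrt\lambda+\omega_t)+\beta/4+2\delta_2\le\beta/2,\qquad\|\Gamma\|_{(k)}\le\beta/2+2\delta\le\sqrt\lambda/10.$$
Now (5) gives the last claim of (11), and also $\|\Delta^w(s_tN_t^w)\|\le2\beta$. Lemma 8 then gives $N_{t+1}^w\in\mathcal U$ and
$$\|\bar N_{t+1}-N_{t+1}^w\|_F\le(1-\eta_t/2)\sqrt\lambda+3\eta_t(\sqrt\lambda/10+\omega_t)+4\omega_t\le\sqrt\lambda.$$

For the base case, (4) shows that $\Gamma_0=\Delta(0)-\Delta^w(0)$ obeys the same two bounds as $\Gamma$. By (5), $\|\Delta(0)\|\le\beta$ and $N_{t_1}^w\in\mathcal U$. The matrix $D=(\mathcal A^*(y)-\lambda)_+-N^w_{t_1}$ has rank at most $2k$. Projection onto a closed convex set is firmly nonexpansive, so
$$\|D\|_F^2\le\langle D,\Gamma_0\rangle\le\sqrt2\|D\|_F\|\Gamma_0\|_{(k)}.$$
With Lemma 7, this gives $\|\bar N_{t_1}-N_{t_1}^w\|_F\le\sqrt\lambda/7+2\sqrt\alpha\le\sqrt\lambda$.

*Step 3: convergence.* Put $x_t=\|\bar N_t-M_\star\|_F$. By (R),
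$$\|\widetilde\Delta_t-N_t^\circ\|_{(k)}\le x_t/12+2\omega_t+\sqrt k\,(\|\Xi\|+1-s_t).$$
Apply Lemma 8 with $N'=M_\star$ and $\Delta'=0$ to obtain
$$x_{t+1}\le(1-\eta_t/4)x_t+3\eta_t\sqrt k\,(\|\Xi\|+1-s_t)+5\omega_t.$$
By (8), $1-s_t\le\alpha^2$ from time $\lceil42L/\eta\rceil$ on. At least $8L/\eta$ further steps are taken before time $T$. Hence for $T\le t\le2T$,
$$x_t\le\sqrt n\,\alpha^{1.9}+12\sqrt k\,(\|\Xi\|+\alpha^2)+21\alpha^{3/2}/\eta.$$
Finally, $\|s_tN_t-M_\star\|_F\le x_t+\omega_t+\alpha^2\sqrt k\le\alpha+12\sqrt k\|\Xi\|$. ∎

## 5 Discussions

Under the Gaussian design, a preconditioned method needs neither the true rank nor a spectral initialization to reach a sample size linear in the rank. Several questions remain open.

- **Large ranks without warm-up.** Theorem 1 is not linear in the rank when $r_\star\gg\sqrt n$. The term $r_\star^3$ comes from treating the signal block as arbitrary, and a stability estimate for that block might remove it.
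- **The condition number.** Theorem 3 concerns worst-case operators. It does not decide whether the Gaussian sample size must depend on $\kappa$.
- **Other models.** We have not treated rectangular or approximately low-rank matrices. When $r>r_\star$, our guarantee covers a finite time window and its accuracy is tied to $\alpha$, as in [15].

## A Preliminaries

### A.1 Proof of Lemma 1

By polarization, $|\langle Z',\mathcal DZ\rangle|\le\delta_j\|Z'\|_F\|Z\|_F$ whenever all linear combinations of the symmetric matrices $Z,Z'$ have rank at most $j$.

(i) Split $Z$ into two orthogonal parts of rank at most $k$, and test each against matrices of rank one.

(ii) Test against symmetric $Z'$ of rank at most $k$. Linear combinations of $Z$, $Z'$ and $ww^\top$ have rank at most $3k+1\le4k$, and $\mathcal P_w$ is a contraction. For the last claim, test against matrices of rank one.

(iii) The bound on $\|G\|_F$ follows from Markov's inequality. Given $\mathcal A$, the first $k$ columns of $\sqrt n\,\widehat U^\top G$ form a standard Gaussian square matrix. Its least singular value is at least $k^{-1/2}$ times the least distance from a column to the span of the others. Each such distance is below $n^{-11}$ with probability at most $n^{-11}$.

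(iv) The variable $w^\top\Xi w=\langle z_w,\xi\rangle$ exceeds $3\|\xi\|_2\sqrt{n/m}$ in absolute value with probability at most $2e^{-9n/2}$. Take a union bound over $\mathcal N$. ∎

### A.2 Proof of Lemma 2

Write $\mu=\mu(P)$ and $V=B^{-1/2}F_0P^{1/2}$. Expanding and dropping a PSD term,
$$V^\top V\succeq(1-\eta)^2P^{1/2}B^{-1}P^{1/2}+2\eta(1-\eta)P(P+\lambda)^{-1}.$$
We have $P^{1/2}B^{-1}P^{1/2}\succeq\mu I$. Since $P\succeq100\lambda\mu I$ and $\mu\le1/8$, we also have $P(P+\lambda)^{-1}\succeq7\mu I$. So $V^\top V\succeq(1+11\eta)\mu I$. The matrix $VV^\top=B^{-1/2}P^\sharp B^{-1/2}$ has the same eigenvalues, which proves the first claim.

For the second claim, put $p=\Sigma^{-1/2}P\Sigma^{-1/2}\succeq I/8$, $E=p-I$, $\Lambda=\lambda\Sigma^{-1}$ and $h=(p+\Lambda)^{-1}$. Then $\Sigma^{-1/2}F_0\Sigma^{1/2}=I-\eta Eh$ and $hp=I-h\Lambda$. Therefore
$$\Sigma^{-1/2}P^\sharp\Sigma^{-1/2}-I=(1-2\eta)E+\eta(Eh\Lambda+\Lambda hE)+\eta^2EhphE.$$
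Here $\|h\Lambda\|\le0.08$. Since $hph\preceq p^{-1}$, we have $\|EhphE\|\le\|E\|\,\|I-p^{-1}\|\le7\|E\|$. The norm of the right side is thus at most $(1-1.84\eta+7\eta^2)\|E\|\le(1-\eta)\|E\|$. ∎

## B Proofs for the constant parameter setting

### B.1 Proof of Lemma 3

On $\mathcal B$, the matrices $J$ and $J_\perp$ have norm at most $\sqrt2$, so $\|\Psi\|\le4\beta$. Part (i) follows from
$$\mathcal S(Y,\Delta,Q)\Sigma^{1/2}=Y\Sigma^{1/2}(I-\eta\Sigma^{1/2}Q\Sigma^{1/2})+\eta\Psi Q\Sigma^{1/2}.$$

For (ii), change the three factors of $\Psi$ one at a time to get
$$\|\Psi-\Psi'\|_F\le2\|\Delta-\Delta'\|_{(k)}+6\beta\|Y-Y'\|_F.$$
Insert this and $\|\Psi'-Y'\Sigma\|\le1$ into
$$\mathcal S-\mathcal S'=(Y-Y')(I-\eta\Sigma Q)+\eta(\Psi-\Psi')Q+\eta(\Psi'-Y'\Sigma)(Q-Q').$$

For (iii), note that $\|Q_0\|\le1/\lambda$ and $\eta\Sigma\preceq Q_0^{-1}\preceq(2/\lambda)I$. Hence $50\eta\lambda^2I\preceq\eta\Sigma^{1/2}Q_0\Sigma^{1/2}\preceq I$. A perturbation of norm $2\lambda^3$ preserves both conditions defining $\mathcal Q$.

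For (iv), the map $\mathcal S(\cdot,\Delta,Q_0)$ is a contraction of $\mathcal B$ by (i)–(iii). Since $Q_0$ is invertible, its fixed points are exactly the solutions of the equation. The first bound follows from $\widehat Y\Sigma^{1/2}=\Psi\Sigma^{-1/2}$. The second follows by applying (ii) to the two fixed points. ∎

### B.2 Proof of Lemma 4

Put
$$\widehat F=I+\frac\eta\lambda\mathcal A^*(y),\qquad a=1+\frac{3\eta}\lambda,\qquad b=1+\frac{\eta\sigma}{2\lambda},\qquad t_1=\Big\lceil\frac{18\log(n/\lambda)}{\log b}\Big\rceil.$$
Since $\log b\ge25\eta$ and $\ell\ge1$, we have $t_1\le\eta^{-1}\log(n/\lambda)\le L/(400\eta)$. Since $\log a\le6\ell\log b$ and $a\le1/\lambda$, we have $a^{t_1}\le(n/\lambda)^{109\ell}$. Thus $x=a^{t_1}\|X_0\|_F$ satisfies $x\le\lambda$ and $x^3/\lambda\le\alpha$.

*Step 1: comparison with the power method.* By (R) and the resolvent identity,
$$\|F(M_t,\Delta(M_t))-\widehat F\|\le3\eta\lambda^{-2}\|X_t\|_F^2.$$
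While $\|X_t\|_F\le\lambda$, both matrices have norm at most $a$. By induction, $\|X_t\|_F\le a^t\|X_0\|_F\le\lambda$ for $t\le t_1$. Consequently
$$\|X_{t_1}-\widehat F^{t_1}X_0\|_F\le\frac{3\eta}{\lambda^2}\sum_{t<t_1}a^{t_1-1-t}\big(a^t\|X_0\|_F\big)^3\le\frac{x^3}\lambda\le\alpha.$$

The top $k$ eigenvalues of $\widehat F$ are at least $(1+\eta)b$, and the others lie in $[0,1+\eta]$. Write $X_{t_1}=V+W$ with $V=\widehat U\widehat U^\top\widehat F^{t_1}X_0$. On $\mathcal E$,
$$\sigma_k(V)\ge((1+\eta)b)^{t_1}\alpha n^{-12},\qquad\|W\|_F\le2(1+\eta)^{t_1}\alpha n^6\le2\lambda^{18}\sigma_k(V).$$

*Step 2: passing to the coordinates.* Let $\widehat Y=\widehat Y(\Delta(0))$. Its equation says that $J_\perp(\widehat Y)\mathcal A^*(y)J(\widehat Y)=0$, so the range of $J(\widehat Y)$ is invariant under $\mathcal A^*(y)$. Rayleigh quotients on this range are at least $\sigma/2-\beta>\beta$, whereas the $(k+1)$-st eigenvalue is at most $\beta$. The range is therefore that of $\widehat U$.

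It follows that $J_\perp(\widehat Y)V=0$, and that the top block of $V$ has least singular value at least $\sigma_k(V)/\sqrt2$. Hence $\lambda_{\min}(P_{t_1})\ge\sigma_k(V)^2/4$. Taking traces in (6),
$$\lambda_{\min}(P_{t_1})\|Y_{t_1}-\widehat Y\|_F^2+\omega_{t_1}\le2\|W\|_F^2\le32\lambda^{36}\lambda_{\min}(P_{t_1}).$$
Also $\mu(P_{t_1})\ge\lambda_{\min}(P_{t_1})/2\ge\alpha^2n^{-24}/8\ge\alpha^3$. These bounds and Lemma 3(iv) give regularity and the estimate on $Y_{t_1}$. Finally, $(1+\eta)^{t_1}\le n/\lambda$ gives $\omega_{t_1}\le8\alpha^2n^{14}\lambda^{-2}\le\alpha^{3/2}$. ∎

### B.3 Proof of Lemma 5

The bound on $\|M_+\|$ is (3). Write $J=J(Y)$, $J_\perp=J_\perp(Y)$, $H=M+\lambda$ and $H_0=\mathrm{diag}(P,0)+\lambda$. Regularity gives
$$\|H-H_0\|\le4\lambda^7,\qquad\|H^{-1}-H_0^{-1}\|\le4\lambda^5,\qquad\|F-\mathrm{diag}(F_0,I)\|\le5\eta\lambda^5.\tag{12}$$
With $Q_0$ as in Lemma 3, we have $F_0^{-1}=(P+\lambda)Q_0=(I-\eta BQ_0)/(1-\eta)$. Both $F_0$ and $F_0^{-1}$ have norm at most $1/\lambda$. The top block $D$ of $FJ$ therefore satisfies
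$$\|D-F_0\|\le10\eta\lambda^5,\qquad D=(I+\eta V)F_0\ \text{ with }\|V\|\le10\lambda^4,\qquad\|D^{-1}\|\le2/\lambda.$$

*Step 1: the image of the graph.* Define $Y'$ by $FJ=J(Y')D$. Since $J_\perp J=0$,
$$Y'-Y=J_\perp FJD^{-1}=\eta J_\perp(M_\star+\lambda+\Delta)H^{-1}JD^{-1}.$$
Let $\Gamma$ be the top block of $H^{-1}J$, and let $\Gamma'=J_\perp H^{-1}J$. Then $H^{-1}J=J\Gamma+\binom0{\Gamma'}$.

Multiplying $J_\perp H=\lambda J_\perp+[0,\Omega]$ on the right by $H^{-1}J$ gives $\|\Gamma'\|_F\le2\omega/\lambda^2$. Since $M_\star\binom0{\Gamma'}=0$ and $J_\perp M_\star J=-Y\Sigma$, the choice $Q=\Gamma D^{-1}$ gives
$$\|Y'-\mathcal S(Y,\Delta,Q)\|_F\le16\eta\omega/\lambda^2\le2\eta\lambda^{13}.$$
Furthermore,
$$Q-Q_0=\big(\Gamma-(P+\lambda)^{-1}\big)D^{-1}+Q_0\big((I+\eta V)^{-1}-I\big).$$
By (12), this has norm at most $16\lambda^4+20\eta\lambda^3\le2\lambda^3$. Lemma 3 now gives $Q\in\mathcal Q$ and $Y'\in\mathcal B$.

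*Step 2: the surplus.* Write $F\binom0{\Omega^{1/2}}=J(Y')a+\binom0b$, where $a=F_{12}\Omega^{1/2}$ and $b=(F_{22}-Y'F_{12})\Omega^{1/2}$. By (12),
$$\|a\|_F\le5\eta\lambda^5\sqrt\omega,\qquad\|b\|_F\le(1+10\eta\lambda^5)\sqrt\omega.$$
Reading off the blocks of $M_+$ and using (6),
$$P_+=DPD^\top+aa^\top,\qquad Y_+=Y'+ba^\top P_+^{-1},\qquad\Omega_+\preceq bb^\top.$$
The last relation gives the bound on $\omega_+$.

Since $\|B^{-1/2}VB^{1/2}\|\le1$, Lemma 2 gives
$$P_+\succeq(1-\eta)^2(1+11\eta)\mu(P)B\succeq(1+2\eta)\mu(P)B.$$
This proves (i). It also yields $\|Y_+-Y'\|_F\le10\eta\lambda^5\omega/(\sigma\mu(P))\le\eta\lambda^{19}$. Together with Step 1 and Lemma 3(i), this proves (ii).

Next, $\|P_+-P^\sharp\|\le21\eta\lambda^3\le\eta\lambda^2\sigma$. So Lemma 2 gives (iii).

*Step 3: local convergence.* Put $E=M_\star-M$, $R=E+\Delta$, $g=MH^{-1}$ and $\Pi=\mathrm{diag}(I,0)$. Then
$$M_\star-M_+=E-\eta(Rg+gR)-\eta^2RgH^{-1}R.$$
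If $e(P)\le2\lambda^2$, then (12) gives $\|R\|\le4\lambda^2$ and $\|g-\Pi\|\le1/40$. Blockwise,
$$\|E-\eta(E\Pi+\Pi E)\|_F\le(1-\eta)\|E\|_F+\eta\|E_{22}\|_F.$$
Since $E_{21}=-YP$ and $E_{22}=-YPY^\top-\Omega$, we have $\|E_{22}\|_F\le\lambda^8\|E\|_F+\omega$. Therefore
$$\|M_\star-M_+\|_F\le(1-0.9\eta)\|E\|_F+\eta\omega+3\eta\|\Delta g\|_F.$$
The eigenvalues of $M$ after the $k$-th sum to at most $\omega$. Splitting $g$ accordingly and using (R),
$$\|\Delta g\|_F\le\|\Delta\|_{(k)}+\beta\omega/\lambda\le\delta\|E\|_F+\omega+\sqrt k\|\Xi\|.$$
This proves (iv). ∎

### B.4 Proof of Lemma 6

We use two standard facts about bounded, separable, centered Gaussian processes [1].

- *Sudakov–Fernique:* if $\mathbb E(U_\theta-U_{\theta'})^2\le\mathbb E(V_\theta-V_{\theta'})^2$ for all $\theta,\theta'$, then $\mathbb E\sup U\le\mathbb E\sup V$.
- *Borell–TIS:* if all variances are at most $v^2$, then $\mathbb P(\sup U>\mathbb E\sup U+uv)\le e^{-u^2/2}$ for $u>0$.

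The sample size gives $\delta_{4k}\le\lambda^{15}$ with probability at least $1-e^{-n}$. This implies that $\mathcal D_w$ satisfies (R) with $\delta=\lambda^{15}$, and that $\|\mathcal A_wZ\|_2\le2\|Z\|_F$ whenever $\operatorname{rank}Z\le2k$. These two properties involve only $\mathcal A_w$.

Fix $w$ and condition on any $\mathcal A_w$ having both properties. Then $\mathcal M_w$ is a fixed set, and $\zeta_w$ is a centered Gaussian process on it. If $\mathcal M_w=\{0\}$, its expected supremum is zero and only Step 3 is needed.

*Step 1: old controls are forgotten.* Take two admissible runs of length $j$, and let $d_i$ be the distance between their states in the norm $|\cdot|$. Then $d_0=0$. By Lemma 3(ii), (R) and (7),
$$d_{i+1}\le(1-\eta\lambda^2)d_i+\eta\big(\|P_i-P_i'\|_F+\|Q_i-Q_i'\|_F\big).$$
List the $2j$ controls and the final $P$ as $\theta=(\theta_l)$, and let $M(\theta)\in\mathcal M_w$ be the resulting matrix. By (7),
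$$\|M(\theta)-M(\theta')\|_F\le\sum_la_l\|\theta_l-\theta_l'\|_F.$$
Here the final $P$ has weight $2$, and $P_i$ and $Q_i$ each have weight $\eta\lambda^{-2}(1-\eta\lambda^2)^{j-1-i}$. Summing geometric series gives, for every $j$,
$$\sum_la_l\le4\lambda^{-4},\qquad\sum_l\sqrt{a_l}\le5\eta^{-1/2}\lambda^{-3}.$$

*Step 2: the expected supremum.* By Cauchy–Schwarz,
$$\mathbb E\big(\zeta_w(M(\theta))-\zeta_w(M(\theta'))\big)^2\le\frac{16}{\lambda^4m}\sum_la_l\|\theta_l-\theta_l'\|_F^2.$$
The right side is the increment variance of the process $4\lambda^{-2}m^{-1/2}\sum_l\sqrt{a_l}\langle G_l,\theta_l\rangle$, where the $G_l$ are independent standard Gaussian $k\times k$ matrices. We have $\|\theta_l\|\le2/\lambda$, and the nuclear norm satisfies $\mathbb E\|G_l\|_*\le k^{3/2}$. Sudakov–Fernique therefore gives
$$\mathbb E\sup_\theta\zeta_w(M(\theta))\le40\lambda^{-6}\sqrt{k^3/(\eta m)}.$$
A step with $P=0$ is admissible at $Y_0^w$ and leaves it fixed. So the sets reached at length $j$ increase with $j$. By monotone convergence, the same bound holds over all of $\mathcal M_w$.

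*Step 3: concentration.* By (7), every standard deviation is at most $(6\sqrt k/\lambda+\|\xi\|_2)/\sqrt m$. Apply Borell–TIS to $\pm\zeta_w$ with $u=3\sqrt n$. Outside an event of probability $2e^{-9n/2}$,
$$\sup_{\mathcal M_w}|\zeta_w|\le40\lambda^{-6}\sqrt{\frac{k^3}{\eta m}}+\frac{18}\lambda\sqrt{\frac{nk}m}+3\nu\le\frac\beta4.$$
A union bound over the at most $9^n$ points of $\mathcal N$ finishes the proof. ∎

## C Proofs for the warm-up setting

### C.1 Proof of Lemma 7

Work in an eigenbasis of $\mathcal A^*(y)=\mathrm{diag}(\widehat B,B')$, where $\|B'\|\le\beta$. The matrix $\widehat\Sigma=\widehat B-\lambda$ satisfies $100\lambda I\preceq\widehat\Sigma\preceq I$, and $(\mathcal A^*(y)-\lambda)_+=\mathrm{diag}(\widehat\Sigma,0)$. In this proof, $F_0$, $\mu$ and $e$ are formed with $\widehat\Sigma$ and $\eta_t$.

By (9),
$$Z_{t+1}=(1-\eta_t)Z_t+\eta_t\big(\mathcal A^*(y)+V_t\big)Z_t(Z_t^\top Z_t+\lambda)^{-1},\qquad V_t=s_t(\lambda I-\mathcal DN_t).$$
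For $t\le t_1$, (8) gives $s_t\le\alpha^9$. By induction using (3) and (R), $\|Z_t\|^2\le1/\lambda$ and $\|V_t\|\le\alpha^8$. So $V_t$ contributes at most $\eta_t\alpha^7$ to the update in Frobenius norm.

Let $S_t$ be the first $k$ rows of $Z_t$, let $O_t$ be the remaining rows, and put $P_t=S_tS_t^\top$. Then
$$\|O_{t+1}\|_F\le(1-\eta_t+c_0\eta_t)\|O_t\|_F+\eta_t\alpha^7,$$
so $\|O_t\|_F\le\alpha n^6$ throughout. Dropping $O_t^\top O_t$ from the preconditioner changes it by at most $\alpha^2n^{12}/\lambda^2$. Hence
$$\|S_{t+1}-F_0S_t\|\le\eta_t\alpha^{3/2}.$$

On $\mathcal E$, $\mu(P_0)\ge\alpha^{5/2}$. Whenever $\mu(P_t)\ge\alpha^{5/2}$, Lemma 2 gives
$$\sigma_k(\widehat B^{-1/2}S_{t+1})\ge\sqrt{(1+11\eta_t)\mu(P_t)}-\eta_t\alpha^{3/2}\lambda^{-1/2}\ge(1+\eta_t)\sqrt{\mu(P_t)}.$$
Thus $\mu(P_t)=1/8$ from time $\lceil2.5L/\eta\rceil$ on. From then on, Lemma 2 gives $e(P_{t+1})\le(1-\eta_t)e(P_t)+\eta_t\alpha$. This recursion starts from $e\le\lambda^{-2}$ and runs for at least $2.4L/\eta$ steps, so $e(P_{t_1})\le2\alpha$. Therefore
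$$\|N_{t_1}-\mathrm{diag}(\widehat\Sigma,0)\|_F\le2\alpha\sqrt k+2\alpha n^6\lambda^{-1/2}+\alpha^2n^{12}\le\sqrt\alpha.$$
Finally, $\omega_{t_1}\le\|O_{t_1}\|_F^2\le\alpha^{7/4}$. ∎

### C.2 Proof of Lemma 8

(i) Put $R=M_\star-N+\Delta$, $g=N(N+\lambda)^{-1}$ and $h=N(N+\lambda)^{-2}$, and define $R',g',h'$ likewise. Then $\|R\|,\|R'\|\le22\lambda$, and
$$\mathcal T_t(N,\Delta)=N+\eta_t(Rg+gR)+\eta_t^2RhR.$$
Let $D=N-N'$ and $\Gamma=\Delta-\Delta'$. The difference of the two images is
$$\begin{aligned}&D-\eta_t(Dg+gD)+\eta_t(\Gamma g+g\Gamma)+\eta_t^2\big[(\Gamma-D)hR+R'h(\Gamma-D)\big]\\&\qquad+\eta_t\big[R'(g-g')+(g-g')R'\big]+\eta_t^2R'(h-h')R'.\end{aligned}\tag{13}$$

The spectra of $N$ and $N'$ lie in $\{0\}\cup[\sigma/2,\infty)$. On this set, $x/(x+\lambda)$ is $(2/\sigma)$-Lipschitz and $x/(x+\lambda)^2$ is $(4/\sigma^2)$-Lipschitz. Expanding in the two eigenbases shows that the same constants apply to the matrix functions in Frobenius norm. The second line of (13) thus has Frobenius norm $O(c_0)\eta_t\|D\|_F$.

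Let $\Pi$ project onto the range of $N$, and let $\Pi_\perp=I-\Pi$. Then $\|g-\Pi\|\le2\lambda/\sigma$ and $\|h\|\le2/\sigma$. Also
$$D-\eta_t(D\Pi+\Pi D)=(1-\tfrac32\eta_t)D-\tfrac12\eta_t(2\Pi-I)D(2\Pi-I)+2\eta_t\Pi_\perp D\Pi_\perp.$$
In either the spectral or the Frobenius norm, the first two terms on the right have total norm at most $1-\eta_t$ times that of $D$. For the third, $\Pi_\perp D\Pi_\perp=-\Pi_\perp D(N')^\dagger D\Pi_\perp$, whose norm is at most $80\lambda/\sigma$ times that of $D$.

Since $g$ and $h$ have rank $k$, the Frobenius norm of (13) is at most
$$(1-\eta_t+O(c_0)\eta_t)\|D\|_F+(2+O(c_0))\eta_t\|\Gamma\|_{(k)}.$$
For small $c_0$, this is the claimed contraction.

If $N'=M_\star$ and $\Delta'=0$, then $R'=0$ and the second line of (13) vanishes. The remaining estimates hold in spectral norm, and give
$$\|\mathcal T_t(N,\Delta)-M_\star\|\le(1-\eta_t/2)20\lambda+6\eta_t\lambda=(20-4\eta_t)\lambda.$$

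(ii) Let $F=F_t(N_t,\widetilde\Delta_t)$ and $R=M_\star-N_t+\widetilde\Delta_t$. We have $\|\widetilde\Delta_t-N_t^\circ\|\le2\lambda$ and $\|R\|\le22\lambda$. Since $\bar N_t$ and $N_t^\circ$ have orthogonal ranges,
$$N_{t+1}=\mathcal T_t(\bar N_t,\widetilde\Delta_t-N_t^\circ)+FN_t^\circ F^\top.\tag{14}$$
Let $\Pi_\perp$ project onto the kernel of $\bar N_t$. Then
$$\Pi_\perp M_\star\Pi_\perp=\Pi_\perp(M_\star-\bar N_t)M_\star^\dagger(M_\star-\bar N_t)\Pi_\perp,$$
so $\Pi_\perp R\Pi_\perp\preceq(400\lambda^2/\sigma+\beta)I\preceq401c_0\lambda I$. Expanding the trace,
$$\operatorname{tr}(FN_t^\circ F^\top)\le(1+802c_0\eta+484\eta^2)\omega_t\le(1+1300c_0\eta)\omega_t.$$
The first term in (14) has rank at most $k$, so this trace bounds $\omega_{t+1}$. Next,
$$\bar N_{t+1}-\mathcal T_t(\bar N_t,\widetilde\Delta_t-N_t^\circ)=FN_t^\circ F^\top-N_{t+1}^\circ$$
has Frobenius norm at most $4\omega_t\le4\eta_t\lambda$. Part (i) now gives $\bar N_{t+1}\in\mathcal U$. ∎

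## D Proof of Theorem 3

Keep the normalization of Section 4. Let $u$ be a coordinate vector with $M_\star u=\sigma u$. Put $M'=M_\star-\sigma uu^\top$, $\phi=\|M'\|_F\ge1$ and $\gamma=\sigma+\lambda/\eta$. Define
$$\mathcal DZ=-\gamma\phi^{-2}\big(\langle M',Z\rangle uu^\top+(u^\top Zu)M'\big).$$
This operator is self-adjoint on symmetric matrices, with norm $\gamma/\phi=\delta^\circ<1$. Let $\mathcal A=(\mathcal I+\mathcal D)^{1/2}$, written in an orthonormal basis. Then $\delta_n\le\delta^\circ$.

We use (9), which holds for every $s_0\in(0,1]$. Let $x_t=u^\top Z_t$, and let $Z_t'$ consist of the other rows of $Z_t$. Put $p_t=\langle M',N_t\rangle/\phi^2$, so that $0\le p_t\le\|Z_t\|^2/\sigma$.

The matrix $M_\star+\lambda+\widetilde\Delta_t$ is diagonal, and its entry at $u$ is $s_t\lambda-\lambda/\eta+\gamma s_tp_t$. The terms linear in $x_t$ cancel, leaving
$$x_{t+1}=\frac{x_t\big[(1-\eta s_t)Z_t^\top Z_t+\eta\gamma s_tp_tI\big](Z_t^\top Z_t+\lambda)^{-1}}{1+\eta(1-s_t)}.$$
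Since $\eta\gamma\le\sigma$, this gives
$$\|x_{t+1}\|\le2\lambda^{-1}\|Z_t\|^2\|x_t\|.\tag{15}$$

As long as $\|x_t\|\le\lambda$, the other diagonal entries lie in $[0,1+\lambda]$. Hence
$$\|Z_{t+1}'\|\le(1-\eta_t)\|Z_t'\|+1.01\eta_t\min\big\{\|Z_t\|/\lambda,\ 1/(2\sqrt\lambda)\big\}.$$
This has two consequences.

- If $\|Z_t\|\le\lambda$, then $\|Z_{t+1}\|\le\|Z_t\|/\lambda$.
- If $\|x_i\|\le\lambda$ for all $i\le t$, then $\|Z_t'\|\le0.51/\sqrt\lambda$. So $\|Z_t\|^2\le1/(2\lambda)$, and (15) gives $\|x_{t+1}\|\le\lambda^{-2}\|x_t\|$.

By assumption $\|Z_0\|\le\lambda^{2j+1}$, so $\|Z_t\|\le\lambda^{j+1}$ for $t\le j$. By (15), each of the first $j$ steps multiplies $\|x_t\|$ by at most $\lambda^{2j}$. Thus $\|x_j\|\le\lambda^{2j^2+1}$.

The second consequence then keeps $\|x_t\|\le\lambda$ for all $t\le j+j^2$. For these $t$,
$$u^\top(M_\star-X_tX_t^\top)u=\sigma-s_t\|x_t\|^2\ge\sigma/2.\qquad∎$$
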